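\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dtrain}{\mathcal{D}_{\mathrm{train}}}
\newcommand{\Dcal}{\mathcal{D}_{\mathrm{cal}}}
\newcommand{\Dtest}{\mathcal{D}_{\mathrm{test}}}
\newcommand{\Hnull}{\mathcal{D}_{\mathrm{test}}^{\mathrm{null}}}
\newcommand{\ncal}{n_{\mathrm{cal}}}
\newcommand{\ntest}{n_{\mathrm{test}}}
\newcommand{\abh}{\alpha_{\mathrm{bh}}}
\newcommand{\FDPhat}{\widehat{\mathrm{FDP}}}

\title{Validity of derandomized conformal e-values via the largest score}
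\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal novelty detection can be derandomized by averaging e-values over many
data splits. Bashari, Epstein, Romano and Sesia proved with a martingale that
this controls the false discovery rate, and later proofs replaced the martingale
by an auxiliary leave-one-out threshold. We give a proof that needs neither. Up
to a constant, the e-value of an inlier is the conditional probability that it
outscores every calibration point, given which of these points cleared the
threshold. Validity is then the law of total probability. The argument takes a few
lines, allows ties, and covers data-driven weights and \texttt{AdaDetect}. A
three-point example shows that the invariance required of the weights cannot be
weakened to invariance before normalization.
\end{abstract}

\section{Introduction}

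\subsection{Background and motivation}

In novelty detection, one is given a reference sample of inliers and must decide
which points of a test sample are outliers. Split-conformal methods fit a model on
part of the reference sample and calibrate its scores on the rest. Together with
the procedure of \citet{BH}, they control the false discovery rate (FDR) in finite
samples \citep{bates,marandon}, but their findings depend on the random split.

\citet{bashari} reduce this dependence by turning each of several splits into
e-values, averaging these, and applying the eBH filter of \citet{eBH}. Their main
theorem bounds the sum of the expected e-values of the inliers by the size of the
test set. The difficulty is that each e-value involves a data-dependent threshold
which treats calibration and test points differently. Exchanging a test point
with a calibration point can therefore move the threshold, and the usual symmetry
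argument of conformal inference does not apply directly.

\subsection{Main contributions}

This paper gives a direct proof of that theorem, both for fixed and for
data-driven weights \citep[Theorems~3.2 and~3.6]{bashari}. The idea is to read the
denominator of the e-value as a probability. If an inlier test point clears the
threshold along with $r$ calibration points, then it is the highest of these
$1+r$ points with probability $1/(1+r)$. In that case it is also the highest of
all $1+\ncal$ points, where $\ncal$ is the size of the calibration set. This last
event has probability $1/(1+\ncal)$ and makes no reference to the threshold.

The formal proof, in Supplementary Section~\ref{app:proofs}, relies on no outside
result. We also show that the theorem would be false if its condition on the
weights were imposed only before they are normalized.

\subsection{Related work}

The earlier proofs known to us are of two kinds. The first uses a backward
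martingale and optional stopping, in the tradition of \citet{storey}; see
\citet{weinstein}, \citet{rava} and \citet{mary} for versions with a calibration
sample. This is the route of \citet{bashari}, whose e-values are modeled on those
of \citet{renbarber}. By adapting it, \citet{leeren} showed that each inlier
e-value has mean at most one, so that strengthening is not new here.

The second kind is the leave-one-out argument, developed for conformal p-values by
\citet{jin} and \citet{marandon}. For conformal e-values, \citet{fullconf} and
\citet{hier} construct an auxiliary symmetric threshold and show that it agrees
with the actual one whenever the test point is selected. We regard this as the
simplest earlier proof, and compare it with ours in Section~\ref{sec:comparison}.

Both ingredients of our argument have precedents. That a step-up threshold is
insensitive to changes among the statistics beyond it is the basis of all the
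proofs above; see also \citet{robust} for knockoffs. That $r$ decoy scores cut the
null scores into $1+r$ groups of equal expected size was used by \citet{he} to
obtain a martingale for target-decoy searches. Our contribution is to apply this
symmetry once, to the largest score and at the data-dependent threshold itself,
which makes any further construction unnecessary.

\section{Relevant technical background}

\subsection{Notation and problem setup}

The observations $X_i$ are indexed by a reference set $\D$, containing only
inliers, and a test set $\Dtest$ of size $\ntest$. The inliers of the test set
form an unknown subset $\Hnull$. The FDR of a set $\mathcal{R}\subseteq\Dtest$ of
reported outliers is $\E[|\mathcal{R}\cap\Hnull|/\max\{1,|\mathcal{R}|\}]$.
For a random variable $w$ and an event $F$, we write $\E[w;F]=\E[w\ind_F]$.

\subsection{Review of derandomized conformal e-values}\label{sec:review}

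For $k=1,\dots,K$, split $\D$ into $\Dtrain^{(k)}$ and $\Dcal^{(k)}$, the latter
of size $\ncal$. Fit a model $\mathcal{M}^{(k)}$ and compute real scores
$S_i^{(k)}=\mathcal{M}^{(k)}(X_i)$ for $i\in\Dcal^{(k)}\cup\Dtest$. The model may
depend on the training data and, as in \texttt{AdaDetect} \citep{marandon}, on the
unordered collection of observations in $\Dcal^{(k)}\cup\Dtest$. The splits and
any random seeds are independent of the data, and we condition on them throughout.
Scores may be tied. If i.i.d.\ noise is added to separate them, we regard it as an
extra coordinate of each $X_i$.

Given $\abh\in(0,1)$, the threshold $\hat t^{(k)}$ is the smallest calibration or
test score $t$ such that
\begin{equation}\label{eq:threshold}
  \FDPhat^{(k)}(t):=\frac{\ntest}{\ncal}\cdot
  \frac{\sum_{i\in\Dcal^{(k)}}\ind\{S_i^{(k)}\ge t\}}
       {\sum_{l\in\Dtest}\ind\{S_l^{(k)}\ge t\}}\le\abh .
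\end{equation}
A zero denominator makes the ratio infinite, and $\hat t^{(k)}=\infty$ if no score
qualifies. The e-values of $j\in\Dtest$ are
\begin{equation}\label{eq:evalue}
  e_j^{(k)}=\frac{(1+\ncal)\,\ind\{S_j^{(k)}\ge\hat t^{(k)}\}}
  {1+\sum_{i\in\Dcal^{(k)}}\ind\{S_i^{(k)}\ge\hat t^{(k)}\}},
  \qquad
  \bar e_j=\sum_{k=1}^K w^{(k)}e_j^{(k)},
\end{equation}
where the weights $w^{(k)}$ are nonnegative and sum to one. Finally, the eBH
filter at level $\alpha$ sorts the averages as
$\bar e_{(1)}\ge\dots\ge\bar e_{(\ntest)}$, finds the largest $r$ with
$\bar e_{(r)}\ge\ntest/(\alpha r)$, and reports every $j$ with
$\bar e_j\ge\bar e_{(r)}$. It reports nothing if there is no such $r$.

\section{Method}

\subsection{Conformal e-values as conditional probabilities}

We work under the assumption of \citet{bashari}.

\begin{assumption}\label{ass:exch}
Given the outliers $(X_l)_{l\in\Dtest\setminus\Hnull}$, the observations
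$(X_i)_{i\in\D\cup\Hnull}$ are exchangeable.
\end{assumption}

\begin{theorem}\label{thm:fixed}
Under Assumption~\ref{ass:exch} and with fixed weights, $\E[\bar e_j]\le1$ for
every $j\in\Hnull$. In particular,
\begin{equation}\label{eq:valid}
  \sum_{j\in\Hnull}\E[\bar e_j]\le|\Hnull|\le\ntest .
\end{equation}
\end{theorem}

The proof is in Supplementary Section~\ref{app:proofs}. For distinct scores it
amounts to one identity. Pool an inlier $j$ with the calibration points of split
$k$, and let $A$ be the set of those that clear the threshold. Then
\begin{equation}\label{eq:identity}
  e_j^{(k)}=(1+\ncal)\,
  \p\big(j\text{ has the largest score in the pool}\mid A\big),
\end{equation}
and the right-hand side has mean one. FDR control follows as usual.

\begin{corollary}[\citealp{eBH}]\label{cor:fdr}
If \eqref{eq:valid} holds, the eBH filter at level $\alpha$ has
$\mathrm{FDR}\le\alpha|\Hnull|/\ntest\le\alpha$.
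\end{corollary}

\begin{remark}
The proof of Theorem~\ref{thm:fixed} uses only that the condition
in~\eqref{eq:threshold} is determined by the two counts appearing there. It
therefore applies unchanged to variants, such as the one with $1$ added to the
calibration count.
\end{remark}

\subsection{Allowing data-driven weights}

The same proof handles weights that depend on the data, provided that, for each
$k$,
\begin{equation}\label{eq:invariant}
  w^{(k)}\text{ is unchanged when the observations in }
  \Dcal^{(k)}\cup\Dtest\text{ are permuted.}
\end{equation}
This includes condition~(7) of \citet{bashari}, under which $w^{(k)}$ is a
function of the training data and of the unordered scores of split $k$.

\begin{theorem}\label{thm:adaptive}
Under Assumption~\ref{ass:exch} and condition~\eqref{eq:invariant},
$\E[\bar e_j]\le1$ for every $j\in\Hnull$, and so \eqref{eq:valid} holds. If the
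scores within each split are almost surely distinct, then $\E[\bar e_j]=1$ for
every $j\in\Hnull$.
\end{theorem}

As in the statement and proof of \citet{bashari}, the condition concerns the
weights $w^{(k)}$ that enter the average. Their Algorithm~S3 obtains these by
normalizing invariant weights $\tilde w^{(k)}$, that is,
$w^{(k)}=\tilde w^{(k)}/\sum_{k'}\tilde w^{(k')}$. Normalization preserves
\eqref{eq:invariant} if the $K$ models share one split. It need not do so if the
splits differ, and the theorem cannot be extended to that case in general.

\begin{proposition}\label{prop:counter}
There are i.i.d.\ data, independent random splits, and positive weights
$\tilde w^{(k)}$, each a function of the unordered scores of split $k$, such that
after normalization $\sum_{j\in\Hnull}\E[\bar e_j]>\ntest$ and, for some $\alpha$,
the eBH filter at level $\alpha$ has $\mathrm{FDR}>\alpha$.
\end{proposition}

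\section{Comparison with earlier proofs}\label{sec:comparison}

Fix a split and omit the index $k$. The martingale proof orders the inlier scores,
after removing ties, and defines a backward filtration. It computes the one-step
transitions of a ratio of counts, requires $\hat t$ to be a stopping time, and
concludes by optional stopping.

The leave-one-out proof, written for the rule~\eqref{eq:threshold}, introduces for
each inlier $j$ a second threshold $\tilde t_j$, namely the smallest score $t$
such that
\[
  \frac{\ntest}{\ncal}\cdot
  \frac{\sum_{i\in\Dcal\cup\{j\}}\ind\{S_i\ge t\}-1}
       {1+\sum_{l\in\Dtest\setminus\{j\}}\ind\{S_l\ge t\}}\le\abh .
\]
One proves that $\tilde t_j=\hat t$ on the event $\{S_j\ge\hat t\}$, and uses this
to bound $e_j$ by a second e-value built from $\tilde t_j$. One then checks that
$\tilde t_j$ is symmetric in $\Dcal\cup\{j\}$, and computes the mean of the second
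e-value by exchangeability.

Our proof has no second FDP estimate, threshold or e-value, and hence no step
relating them to the originals. It also has no filtration or stopping theorem. It
uses a single property of the actual threshold, namely that exchanging two scores
above it does not move it, followed by a sum over disjoint events.

\section{Discussion}

Identity~\eqref{eq:identity} explains the form of the conformal e-value. It is a
conditional expectation of the elementary e-value that equals $1+\ncal$ if the
test point outscores all calibration points, and zero otherwise. Conditioning
spreads that value evenly over the points above the threshold, and the ``$1+$'' in
the denominator of~\eqref{eq:evalue} counts the test point itself.

The example behind Proposition~\ref{prop:counter} is deliberately small. It
locates the limit of the theorem, but does not indicate how much normalization
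affects the FDR at realistic sample sizes. Bounding that effect for weights that
are stable under exchanges would be a natural next step.

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

\section{Mathematical proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Fixed weights satisfy~\eqref{eq:invariant}, so this is a case of
Theorem~\ref{thm:adaptive}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Fix $j\in\Hnull$ and a split $k$, and omit the index $k$. Let
\[
  B=\Dcal\cup\{j\},\qquad A=\{i\in B: S_i\ge\hat t\},
  \qquad\text{so that}\qquad
  e_j=\begin{cases}|B|/|A| & \text{if } j\in A,\\ 0&\text{otherwise.}\end{cases}
\]
Let $I$ be the index in $B$ with the largest score, with ties decided by
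independent uniform labels attached to the observations. Note that $I\in A$
whenever $A$ is nonempty.

For $i\in B$, exchange observations $i$ and $j$. This preserves the law of the
data, by Assumption~\ref{ass:exch}, and changes neither the model nor $w$. It thus
exchanges $S_i$ with $S_j$, and the event $\{I=i\}$ with $\{I=j\}$. Hence
$\E[w;I=j]=\E[w]/|B|$.

If both $i$ and $j$ lie in $A$, the exchange also leaves $A$ unchanged. Indeed,
the set of scores is the same, and so are both counts in~\eqref{eq:threshold} at
every $t\le\hat t$, so $\hat t$ is still the smallest score that qualifies.
Therefore, for a fixed set $a\subseteq B$ containing $j$, the event $\{A=a\}$ is
invariant under the exchange of $j$ with any $i\in a$. The $|a|$ numbers
$\E[w;A=a,I=i]$, $i\in a$, are then equal, and they add up to $\E[w;A=a]$. It
follows that
\begin{equation}\label{eq:main}
  \E[w e_j]
  =|B|\sum_{a\ni j}\frac{\E[w;A=a]}{|a|}
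  =|B|\sum_{a\ni j}\E[w;A=a,I=j]
  \le|B|\,\E[w;I=j]=\E[w].
\end{equation}
Summing over the splits gives $\E[\bar e_j]\le\E[\sum_k w^{(k)}]=1$.

If the scores are distinct, then $I=j$ implies $\FDPhat(S_j)=0$ and hence
$j\in A$, so \eqref{eq:main} is an equality.
\end{proof}

With $w=1$, the proof shows that $\p(I=j\mid A)=1/|A|$ when $j\in A$. For distinct
scores this probability is zero when $j\notin A$, which gives~\eqref{eq:identity}.

\begin{proof}[Proof of Corollary~\ref{cor:fdr}]
We recall the argument of \citet{eBH}. Every $j$ in the reported set
$\mathcal{R}$ has $\bar e_j\ge\ntest/(\alpha|\mathcal{R}|)$. Hence
\[
  \frac{|\mathcal{R}\cap\Hnull|}{\max\{1,|\mathcal{R}|\}}
  \le\frac{\alpha}{\ntest}\sum_{j\in\Hnull}\bar e_j ,
\]
and it remains to take expectations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $X_1,X_2,X_3$ be independent and uniform on $[0,1]$, with $\D=\{1,2\}$ and
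$\Dtest=\Hnull=\{3\}$. Use the scores $\lambda X_i$, for a constant $\lambda>0$.
Take $K=2$ and $\Dcal^{(k)}=\{c_k\}$, where $c_1,c_2$ are independent and uniform
on $\{1,2\}$. In this proof, probabilities also average over the splits. For any
$\abh\in(0,1)$, \eqref{eq:threshold} and~\eqref{eq:evalue} give
$e_3^{(k)}=2\cdot\ind\{X_3>X_{c_k}\}$. Set
\[
  \tilde w^{(k)}=\exp\big(-\lambda\min\{X_{c_k},X_3\}\big),
\]
which is the trimmed-mean weight of \citet[Algorithm~S6]{bashari} with
$\gamma=1/2$.

Considering the cases $c_1=c_2$ and $c_1\ne c_2$, both e-values equal $2$ with
probability $\frac12\cdot\frac12+\frac12\cdot\frac13=\frac5{12}$. Both vanish with
the same probability. With the remaining probability $\frac16$, the splits differ
and $X_3$ lies between $X_1$ and $X_2$. In that case
\[
  \bar e_3=\frac{2}{1+\exp\big(-\lambda(X_3-\min\{X_1,X_2\})\big)}>1 .
\]
Thus $\E[\bar e_3]>2\cdot\frac5{12}+\frac16=1=\ntest$ for every $\lambda>0$.

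The eBH filter makes a false discovery exactly when $\bar e_3\ge1/\alpha$. As
$\lambda\to\infty$, the value in the last display tends to $2$, so for
$\alpha>\frac12$ the FDR tends to $\frac5{12}+\frac16=\frac7{12}$. Any
$\alpha\in(\frac12,\frac7{12})$ and a sufficiently large $\lambda$ therefore give
$\mathrm{FDR}>\alpha$.
\end{proof}

\end{document}
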